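# Preprocessing Under Uncertainty: Exponential Lower Bounds for Stable Marriage and Oracle Matroid Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract**

In preprocessing under uncertainty, an instance of a tractable problem is known except for k items. The goal is an encoding of size polynomial in k from which the answer can be recovered for every instantiation of these items. Fafianie et al. (MFCS 2016) gave such an encoding for the intersection of two matroids represented over a common field. Among the cases they left open are Stable Marriage, matroids given by independence oracles, and weights.

We answer the first two questions negatively, without complexity assumptions. If the presence of k men is uncertain, then encoding the size of a stable matching requires $2^{\lfloor k/4\rfloor}$ bits. This holds even if all preference lists have length at most three and every woman follows one of two master lists. The reason is that every Boolean function of n variables is computed by a marriage instance with only 4n uncertain men. With one master list, an equivalent instance with $O(k^2)$ agents can be found in polynomial time.

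For matroid intersection with oracles, either the encoding has $2^{\Omega(k)}$ bits or the decoder needs a number of queries linear in the size of the ground set, which can be $2^{\Omega(k)}$. For weighted linear matroid intersection over a fixed field, with static weights in $\{0,\dots,W\}$, we show that $O(k^2(k+\log W))$ bits and an offset suffice. This last bound comes without an efficient algorithm.

**Keywords and phrases** preprocessing, uncertainty, stable marriage, comparator circuits, matroid intersection

## 1 Introduction

Assadi et al. [1] and Fafianie, Kratsch, and Quyen [7] asked how much of an instance must be remembered when only a small part of it is still undecided. The model is called *dynamic sketching* in [1] and *preprocessing under uncertainty* in [7]. An encoder sees the instance, including a set of k uncertain items, and writes down a string. A decoder later learns which of the items are present and must report the answer. Listing all $2^k$ answers is always possible. The question is whether a string of length polynomial in k is enough.

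Such encodings are known for minimum spanning trees and maximum matchings [1, 7]. Fafianie, Hols, Kratsch, and Quyen [6] obtained one for the intersection of two linear matroids over a common field. Exponential lower bounds are known for maximum flow with uncertain arcs of large capacity [1, 6] and for arborescences with uncertain vertices [6].

These results suggest a simple dividing line. An arc of large capacity, or a vertex of an arborescence, can pass information to arbitrarily many places at once. In a matching problem, a new item causes only a single chain of exchanges. One might expect every problem of the second kind to have small encodings.

Two problems left open in [6] test this expectation. The first is Stable Marriage. A man who joins a solved instance displaces at most one other man, who displaces at most one further man, and so on. The second is Matroid Intersection for arbitrary matroids given by independence oracles, where a new element causes at most one augmentation. Here the decoder may keep using the oracles, so the usual counting arguments give no lower bound, as noted in [6]. For a minimum weight basis of a single matroid, polynomial preprocessing is indeed possible in this setting [7].

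**Our work.** We show that the expectation fails for both problems. Section 3 treats stable marriage. Section 4 treats matroid intersection, including the weighted linear case, which is a third question from [6]. Section 5 lists what remains open.

*Stable Marriage.* For every function $\varphi\colon\{0,1\}^n\to\{0,1\}$ we construct an instance with $O(2^n)$ agents, of which 4n men are uncertain. Each $y\in\{0,1\}^n$ determines which of these men are present, and the stable matchings then have size $\varphi(y)$ plus a fixed offset. Hence k uncertain men force $2^{\lfloor k/4\rfloor}$ bits, and every encoding of polynomial size has additive error $\Omega(k/\log k)$.

The lists in our instances have length at most three, and each woman's list is a restriction of one of two fixed rankings of the men. The number two is best possible: for a single ranking we give a polynomial-time reduction to $O(k^2)$ agents.

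The proof uses the known correspondence between stable marriage and networks of comparators [4, 14, 20]. A comparator cannot copy a value, so the difficulty is to route all inputs into one of two subnetworks under the control of one variable. This takes many copies of the control variable. We observe that the two subnetworks produce all but two of these copies as a by-product, and we feed them back into the switch. Thus four extra inputs double the number of stored bits.

*Matroid Intersection.* We give the encoder unlimited time and the decoder full access to both oracles. For some constant $c>0$ and ground sets of size up to $2^{ck}$, an encoding of fewer than $2^{ck}$ bits leaves the decoder with linearly many queries to make. In particular, one cannot in general preprocess to small minors that are accessed through the original oracles.

For weighted intersection of matroids represented over a fixed field, we show that $O(k^2(k+\log W))$ bits and an offset determine all answers. Here the static weights are integers between 0 and W, and the weights of the uncertain elements may be supplied later. This covers weighted bipartite matching, so the bound for stable marriage has no analogue when preferences are replaced by weights of polynomial bit length. It is only a partial answer to the question in [6], because we do not know how to encode or decode efficiently.

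**Further related work.** The closest precursor of our network construction is the work of Robere and Zuiddam [18]. They introduced *catalytic* comparator circuits, which may borrow functions provided that they return them. Their duality theorem, combined with Razborov's bound on submodular complexity measures [17], shows that every Boolean function has amortized comparator complexity $O(n)$. Potechin [16] proved a corresponding result for branching programs. These bounds are per copy, when many copies of the function are computed together. They do not help in our setting, where the total number of inputs is the parameter. We need a linear bound for a single copy.

Gonczarowski et al. [11] proved communication lower bounds for stable marriage that are quadratic in the number of agents. Choudhary, Kumar, and Saggi [3] recently gave data structures of quadratic size for decision versions of several problems, including linear matroid parity, under updates to a prescribed set of elements. Huang et al. [12] studied kernels for matroid intersection with oracles, parameterized by solution size and without uncertainty.

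## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $X+e=X\cup\{e\}$, $X-e=X\setminus\{e\}$, and $\bar b=1-b$ for a bit b.

**Encodings.** An instance comes with a set F of k uncertain items. An *instantiation* is a set $Y\subseteq F$; the items in $F\setminus Y$ are deleted. All items outside F are *static*. An *encoding with s bits* consists of an encoder, which maps the instance to a string in $\{0,1\}^s$, and a decoder, which maps this string and Y to an answer.

Neither is restricted in running time, and they may share random bits. Following [6], we ask that all instantiations be answered correctly at the same time, with probability at least 2/3 for every instance. A guarantee for each instantiation separately can be brought into this form by $O(k)$ repetitions.

▶ **Observation 1.** *Consider $2^N$ instances with the same set F, such that no table of answers is correct for two of them. Then every encoding for these instances has at least N bits.*

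**Proof.** Fix the random bits so that the encoding succeeds on at least two thirds of the instances. These receive distinct strings, so $2^s\ge\frac23 2^N>2^{N-1}$. ◀

**Stable marriage.** An instance consists of men and women, each with a strictly ordered list of acceptable partners. Acceptability is mutual, and being unmatched is worse than having any acceptable partner. An acceptable pair *blocks* a matching if both members prefer each other to their current situation. A matching of acceptable pairs is *stable* if no pair blocks it.

Stable matchings always exist [9], and all stable matchings of an instance cover the same agents [10]. The answer for an instance is their common size. The women *follow ℓ master lists* if there are ℓ linear orders of the men such that each woman's list is a restriction of one of them.

**Matroids.** We use the terminology of Oxley [15]. Recall the circuit axioms. A family of nonempty sets, none containing another, is the family of circuits of a matroid if for any two distinct members $C_1,C_2$ and any $e\in C_1\cap C_2$ the set $(C_1\cup C_2)-e$ contains a member. In Matroid Intersection the answer is the largest size of a set that is independent in two given matroids on the same ground set.

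## 3 Stable marriage

In this section F is a set of men. Our main result is that few uncertain men can address an arbitrary table.

▶ **Theorem 2.** *For every $n\ge1$ there are a set F of 4n men, instantiations $Y(y)\subseteq F$ for $y\in\{0,1\}^n$, and an integer α with the following property. For every $\varphi\colon\{0,1\}^n\to\{0,1\}$ there is an instance of* Stable Marriage *with $O(2^n)$ agents and uncertain set F whose stable matchings under $Y(y)$ have size $\alpha+\varphi(y)$, for all y. All lists have length at most three, and the women follow two master lists.*

▶ **Corollary 3.** *Every encoding of the size of a stable matching with $k\ge4$ uncertain men has at least $2^{\lfloor k/4\rfloor}$ bits. For every integer $1\le t\le k/4$, an encoding with additive error less than t/2 has at least $2^{\lfloor k/(4t)\rfloor}$ bits. Both bounds hold under the restrictions on the lists in Theorem 2.*

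**Proof.** Let $n=\lfloor k/(4t)\rfloor$. For each φ take t disjoint copies of the instance from Theorem 2, concatenate their master lists, and pad F with men whose lists are empty. Using $Y(y)$ in every copy gives the answer $t\alpha+t\varphi(y)$. An estimate with error less than t/2 determines $\varphi(y)$. Now apply Observation 1 to the $2^{2^n}$ functions φ. The first statement is the case $t=1$. ◀

### 3.1 Comparator networks

A *network* consists of gates and wires. Every gate has two incoming wires and two outgoing wires, called its *OR wire* and its *AND wire*. Every wire leaves at most one gate and enters at most one gate, and it does not enter the gate that it leaves. A wire that leaves no gate is an *input*, and a wire that enters no gate is an *output*. Directed cycles are allowed.

A *state* σ assigns a bit to every wire such that, at every gate, the OR wire carries the disjunction of the incoming bits and the AND wire carries their conjunction. The all-zero and all-one assignments are states of every network. A network *maps* u to v if it has a state with input values u and output values v.

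The following translation is a variant of those in [4, 14, 20].

▶ **Lemma 4.** *Given a network with g gates and a set D of its outputs, one can construct in polynomial time a marriage instance with one man per wire, $2g+|D|$ women, and lists of length at most three, such that the following holds for every state σ. If the men of the inputs e with $\sigma(e)=0$ are deleted, then the stable matchings have size $2g+\sum_{e\in D}\sigma(e)$.*

**Proof.** Create a man $m_e$ for every wire e, a woman $w_e$ for every wire e that is not an input, and a woman $w_e^*$ for every $e\in D$. At each gate, name the incoming wires a and b in any order. The lists are as follows, best partner first.

- If e leaves a gate with incoming wires a and b, then $w_e$ has the list $(m_a,m_b,m_e)$.
- The woman $w_e^*$ has the list $(m_e)$.
- The list of $m_e$ starts with $w_e$, unless e is an input. If e enters a gate with OR wire c and AND wire d, it continues with $w_c,w_d$. If $e\in D$, it continues with $w_e^*$.

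Given σ, we define a matching. If e is not an input and $\sigma(e)=0$, match $m_e$ to $w_e$. Next consider a gate with incoming wires a, b, OR wire c, and AND wire d. If exactly one incoming wire carries 1, match its man to $w_c$. If both do, match $m_a$ to $w_c$ and $m_b$ to $w_d$. Finally, match $m_e$ to $w_e^*$ for every $e\in D$ with $\sigma(e)=1$.

Since σ is a state, every woman $w_e$ has exactly one partner. He is $m_e$ if $\sigma(e)=0$, and a man whom she prefers to $m_e$ if $\sigma(e)=1$. So the matching has the claimed size.

It remains to check stability. A man $m_e$ with $\sigma(e)=0$ is deleted or has his first choice. A man $m_e$ with $\sigma(e)=1$ can prefer only two women to his situation. One is $w_e$, who has a better partner. The other is $w_c$, in the case that $e=b$ at a gate whose incoming wires both carry 1; she has her first choice $m_a$. Hence no pair blocks the matching. ◀

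### 3.2 Computing every function with few inputs

For $y\in\{0,1\}^n$ let

$$u(y)=(1,0,\ y_1,y_1,\bar y_1,\bar y_1,\ \dots,\ y_n,y_n,\bar y_n,\bar y_n)\in\{0,1\}^{4n+2}.$$

▶ **Lemma 5.** *For every $n\ge0$ and $\varphi\colon\{0,1\}^n\to\{0,1\}$ there is a network with exactly $g_n=10\cdot2^n-4n-10$ gates that, for every y, maps $u(y)$ to*

$$\bigl(\varphi(y),\ \overline{\varphi(y)},\ \underbrace{1,\dots,1}_{2n},\ \underbrace{0,\dots,0}_{2n}\bigr).$$

**Proof.** We call the first two outputs the *results*, the next 2n the *high outputs*, and the last 2n the *low outputs*. We use induction on n. For $n=0$ the network consists of two wires and no gates. The wires carry 1 and 0, and we list them as outputs in the order that the constant φ requires.

Now let φ be a function of $(y,z)\in\{0,1\}^n\times\{0,1\}$. Let $\mathcal A$ and $\mathcal B$ be disjoint networks for $\varphi(\cdot,1)$ and $\varphi(\cdot,0)$, respectively. The new network has $4n+2$ inputs for $u(y)$, two inputs for z, and two inputs for $\bar z$. It is assembled as follows.

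*Control wires.* These are the 2n high outputs of $\mathcal A$, the 2n low outputs of $\mathcal B$, and the two inputs for z. Number them $c_1,\dots,c_{4n+2}$.

*Switch gates.* For each $i\in[4n+2]$, add a gate whose incoming wires are $c_i$ and the input for the i-th entry of $u(y)$. Its AND wire is the i-th input of $\mathcal A$, and its OR wire is the i-th input of $\mathcal B$.

*Merge gates.* For $j=1,2$, add a gate $\gamma_j$ whose incoming wires are the j-th result of $\mathcal B$ and the j-th input for $\bar z$. Add a gate $\gamma_j'$ whose incoming wires are the AND wire of $\gamma_j$ and the j-th result of $\mathcal A$.

*Outputs.* The new results are the OR wires of $\gamma_1'$ and $\gamma_2'$. The new high outputs are the high outputs of $\mathcal B$ and the OR wires of $\gamma_1,\gamma_2$. The new low outputs are the low outputs of $\mathcal A$ and the AND wires of $\gamma_1',\gamma_2'$.

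Every output of $\mathcal A$ and $\mathcal B$ has been used exactly once, and the number of gates is $2g_n+(4n+2)+4=g_{n+1}$. For each $(y,z)$ we now give a state in which every control wire carries z.

Suppose that $z=1$. The switch gates send $u(y)$ into $\mathcal A$ and all ones into $\mathcal B$. In $\mathcal A$ we use the state given by induction, and in $\mathcal B$ the all-one state. The high outputs of $\mathcal A$ and the low outputs of $\mathcal B$ then carry 1, as the control wires must. The gate $\gamma_j$ receives 1 and 0, so its OR wire carries 1 and its AND wire 0. Hence the OR wire of $\gamma_j'$ carries the j-th result of $\mathcal A$, and its AND wire carries 0.

Suppose that $z=0$. The switch gates send all zeros into $\mathcal A$ and $u(y)$ into $\mathcal B$. In $\mathcal A$ we use the all-zero state, and in $\mathcal B$ the state given by induction. The high outputs of $\mathcal A$ and the low outputs of $\mathcal B$ then carry 0, as the control wires must. The gate $\gamma_j$ receives the j-th result of $\mathcal B$ and 1, so its OR wire carries 1 and its AND wire carries that result. Hence the OR wire of $\gamma_j'$ carries the j-th result of $\mathcal B$, and its AND wire carries 0.

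In both cases the high outputs of $\mathcal B$ carry 1 and the low outputs of $\mathcal A$ carry 0. So all outputs have the required values. ◀

**Proof of Theorem 2.** Apply Lemma 4 to the network from Lemma 5, with D consisting of the first result. The man of the constant input 1 is static, and the man of the constant input 0 is removed. The other 4n input men form F, and $Y(y)$ consists of those whose entry in $u(y)$ is 1. Under $Y(y)$ the stable matchings have size $2g_n+\varphi(y)$, so we set $\alpha=2g_n$. There are $O(2^n)$ agents, and all lists have length at most three.

It remains to find the master lists. Every gate was created as a switch gate or as a merge gate at some level of the induction. Order the gates recursively: first the new switch gates, then the gates of $\mathcal A$, then those of $\mathcal B$, then $\gamma_1,\gamma_2,\gamma_1',\gamma_2'$. The only wires that run backwards in this order are high or low outputs used as control wires. By induction, every high or low output leaves a merge gate. So every backward wire leaves a merge gate and enters a switch gate.

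Let $L_1$ list the inputs first and then the other wires in the order of the gates that they leave. Obtain $L_2$ from $L_1$ by moving all wires that leave merge gates to the front.

No backward wire enters a merge gate, so its incoming wires precede its outgoing wires in $L_1$. At a switch gate, each incoming wire either leaves a merge gate or precedes the outgoing wires in $L_1$. In both cases it precedes them in $L_2$. Name the incoming wires a and b according to $L_1$ at merge gates and according to $L_2$ at switch gates. Then every list $(m_a,m_b,m_e)$ is a restriction of $L_1$ or $L_2$. ◀

Cutting the backward wires turns the network into an acyclic circuit that receives additional functions of y and outputs the same functions again. In the language of [18], every Boolean function therefore has a catalytic comparator circuit whose only other inputs are 4n literals and two constants.

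### 3.3 One master list

With one master list the network becomes acyclic, and polynomial preprocessing is possible. The counting argument below is due to Gál and Robere [8], who use it to remove useless gates from comparator circuits. To make it efficient, we record only those inequalities between wires that the argument itself derives.

▶ **Theorem 6.** *There is a polynomial-time algorithm that takes an instance of* Stable Marriage *in which the women follow one master list, together with a set F of k uncertain men. It returns an integer α and an instance with $O(k^2)$ agents and the same set F. For every instantiation, the answer for the input equals α plus the answer for the output.*

**Proof.** Process the present men in the order of the master list, and match each to the best acceptable woman who is still free, if there is one. This gives a stable matching, since every woman whom a man would rather have is matched to an earlier man.

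Describe this procedure by one bit per agent. A man holds 1 if he is present and unmatched, and a woman holds 1 if she is matched. We go through all men in order, and through the list of each man in order. For each pair, the woman receives the disjunction of the two bits and the man their conjunction. The answer is the sum of the final bits of the women.

We carry out these steps symbolically, building an acyclic network with k inputs and k outputs. Each agent holds a constant or a current output, and each output is held by exactly one agent. We also maintain a set R of ordered pairs $(a,b)$ of distinct outputs such that $\sigma(a)\le\sigma(b)$ in every state σ. Initially there are no gates and R is empty. The uncertain men hold the inputs, the other men hold 1, and the women hold 0.

If one of the two agents in a step holds a constant, or their wires are related by R, then the step either does nothing or swaps what they hold. Otherwise they hold unrelated wires a and b. We attach a gate to these wires and give its OR wire c to the woman and its AND wire d to the man. For every other output e we update R as follows.

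- If exactly one of $(e,a),(e,b)$ is in R, replace it by $(e,c)$. If both are, replace them by $(e,c),(e,d)$.
- If exactly one of $(a,e),(b,e)$ is in R, replace it by $(d,e)$. If both are, replace them by $(c,e),(d,e)$.

Finally, add $(d,c)$. All new pairs are valid, and $|R|$ has grown by one. Thus the final network has $g\le k(k-1)$ gates.

Let D be the set of outputs held by women at the end, and let β be the number of women holding the constant 1. The network is acyclic, so it has a state σ for every instantiation, and the answer is $\beta+\sum_{e\in D}\sigma(e)$. Return the instance from Lemma 4, with its input men identified with F, and $\alpha=\beta-2g$. ◀

## 4 Matroid intersection

In this section we are given two matroids on a ground set E, and F is a subset of E.

### 4.1 Matroids given by oracles

An *encoding with s bits and q queries* is defined as in Section 2, with one addition. For each instantiation, the decoder may make q adaptive independence queries to the two original matroids. The queries may involve any elements, including deleted ones. The encoder knows both matroids completely.

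We reduce from many instances of set disjointness, using the following direct product theorem.

▶ **Theorem 7** (Klauck [13, Theorem 3]). *There is a constant $\varepsilon>0$ with the following property. Suppose that Alice holds $X_1,\dots,X_N\subseteq[n]$, that Bob holds $Z_1,\dots,Z_N\subseteq[n]$, and that they must decide for every i whether $X_i\cap Z_i=\emptyset$. Every public-coin protocol with at most $\varepsilon Nn$ bits of communication has an input on which all N answers are correct with probability at most $2^{-\varepsilon N}$.*

▶ **Theorem 8.** *There is a constant $c>0$ such that the following holds for all sufficiently large k and all n with $k\le n\le2^{ck}$. Consider* Matroid Intersection *with 3n static elements, k uncertain elements, and matroids of rank at most k. Every encoding with s bits and q queries satisfies $s\ge2^{ck}$ or $q\ge cn$.*

Such instances can be solved with $O(nk^{3/2})$ queries and no preprocessing [5]. So an encoding of subexponential size saves at most a factor polynomial in k.

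For the proof we need matroids of small rank with exponentially many prescribed hyperplanes, each of which may contain a constant fraction of the ground set. The construction is in the spirit of Balcan and Harvey [2], who also use a condition on the overlaps of many sets to prescribe their ranks.

▶ **Lemma 9.** *Let $H_1,\dots,H_N$ be subsets of a finite set V, let $m\ge1$, and let $r=4m$. For $X\subseteq V$ put $\kappa(X)=|\{i: X\subseteq H_i\}|$, and suppose that $\kappa(X)\le m$ whenever $|X|\ge2m$. Call X* overfull *if $|X|\ge2m$ and $|X|+\kappa(X)>r$. Then the minimal overfull sets are the circuits of a matroid on V of rank at most r.*

**Proof.** Every overfull set has at least $3m+1$ elements, and every set of more than r elements is overfull. Let $C_1\ne C_2$ be minimal overfull sets, let $K=C_1\cap C_2$ and $D=C_1\cup C_2$, and let $e\in K$. It suffices to show that $D-e$ is overfull. Note that $|D-e|\ge3m$.

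If $|K|<2m$, then $|D|\ge2(3m+1)-(2m-1)=r+3$, and we are done.

If $|K|\ge2m$, then $|K|+\kappa(K)\le r$, because K is a proper subset of $C_1$. Moreover $\kappa(D)+\kappa(K)\ge\kappa(C_1)+\kappa(C_2)$. Indeed, a set $H_i$ containing one of $C_1,C_2$ contains K, and one containing both contains D as well. Hence

$$|D|+\kappa(D)\ \ge\ 2(r+1)-r\ =\ r+2.$$

Since $\kappa(D-e)\ge\kappa(D)$, the set $D-e$ is overfull. ◀

**Proof of Theorem 8.** Let $m=\lfloor k/256\rfloor$, $r=4m$, and $N=\lfloor2^{m/4}\rfloor$. If c is small and k is large, then $3n\le N$. Let $U=[3n]$ be the set of static elements.

*The uncertain elements.* Let $F_1=[r-1]\times[32]$. Each word in $[32]^{r-1}$ defines a subset of $F_1$ of size $r-1$. At most $2^{4m}32^{r-1-m}$ words agree with a given word in m or more positions. A greedy choice therefore gives at least $32^m/2^{4m}=2^m\ge N$ words that pairwise agree in fewer than m positions.

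Fix N corresponding sets $Y_1,\dots,Y_N\subseteq F_1$, so that $|Y_i\cap Y_j|<m$ for $i\ne j$. Let $F_2$ be a disjoint copy of $F_1$, and let $Y_i'$ be the copy of $Y_i$. The set F consists of $F_1\cup F_2$ and enough padding elements to reach size k. The padding elements will be loops in both matroids.

*The matroids.* Call a sequence of N subsets of U *spread* if every m-element subset of U lies in at most m of them. Let $A_1,\dots,A_N$ and $B_1,\dots,B_N$ be spread.

Apply Lemma 9 to the sets $H_i=A_i\cup Y_i$ in $V=U\cup F_1$. Its hypothesis holds: a set X of size at least 2m has m elements in U, and then $\kappa(X)\le m$, or it has m elements in $F_1$, and then $\kappa(X)\le1$. Let $\mathcal M_1$ be the resulting matroid, with the elements of $F_2$ added as coloops. Define $\mathcal M_2$ in the same way from the sets $B_i\cup Y_i'$, with the elements of $F_1$ as coloops. Both matroids have rank at most $132m\le k$.

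▶ **Claim 1.** *Under the instantiation $Y_i\cup Y_i'$, the answer is $2r-2$ if $A_i\cup B_i=U$, and $2r-1$ otherwise.*

**Proof.** Let $e\in U$, and let $X\subseteq Y_i+e$ have at least 2m elements. Then X contains at least m elements of $Y_i$, so it lies in no $H_j$ with $j\ne i$. Since $|X|\le r$, it is overfull exactly if $X=Y_i+e$ and $e\in A_i$. Thus $Y_i$ is independent in $\mathcal M_1$, and $Y_i+e$ is independent exactly if $e\notin A_i$. The corresponding statements hold for $Y_i'$ and $B_i$ in $\mathcal M_2$.

It follows that $Y_i\cup Y_i'$ is a common independent set of size $2r-2$, and that $e\in U$ can be added to it exactly if $e\notin A_i\cup B_i$.

Now let I be any common independent set of the instantiation. It has at most r elements in $U\cup Y_i$. So $|I|\le2r-1$, with equality only if $Y_i'\subseteq I$. By symmetry, equality also requires $Y_i\subseteq I$. In that case $I=(Y_i\cup Y_i')+e$ for some $e\in U$. This proves the claim. ◀

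*The protocol.* Assume an encoding with s bits and q queries. Alice and Bob hold sets as in Theorem 7. Let $P=\{n+1,\dots,2n\}$ and $Q=\{2n+1,\dots,3n\}$. Using public coins, the players choose independent uniform permutations $\pi_1,\dots,\pi_N$ of U and set

$$A_i=\pi_i\bigl(U\setminus(X_i\cup P)\bigr),\qquad B_i=\pi_i\bigl(U\setminus(Z_i\cup Q)\bigr).$$

Then $A_i\cup B_i=U$ if and only if $X_i\cap Z_i=\emptyset$.

The sets $A_i$ are independent, and each is a uniformly random subset of a fixed size at most $\frac23|U|$. So a given m-element set lies in m given sets $A_i$ with probability at most $(2/3)^{m^2}$. Hence Alice's sequence fails to be spread with probability at most

$$|U|^mN^m(2/3)^{m^2}\le(2\sqrt2/3)^{m^2}\le1/8$$

for large m. The same bound holds for Bob.

Each player announces whether their sequence is spread. If one is not, they give up. Otherwise Alice knows $\mathcal M_1$ and Bob knows $\mathcal M_2$. They use public coins to supply the random bits of the encoding and, independently, to guess a uniform string in $\{0,1\}^s$.

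For each $i\in[N]$ they both run the decoder on the guessed string and the instantiation $Y_i\cup Y_i'$, allowing it at most q queries. Each query is answered with one bit by the player who knows the matroid concerned. They interpret the answers by Claim 1.

The protocol uses at most $Nq+2$ bits. It is correct for all i if both sequences are spread, the encoding succeeds, and the guess equals the encoder's string. On every input this has probability at least $\frac34\cdot\frac23\cdot2^{-s}=2^{-s-1}$. By Theorem 7,

$$Nq+2>\varepsilon Nn\qquad\text{or}\qquad s\ge\varepsilon N-1.$$

Since $N=2^{\Omega(k)}$, the theorem follows for a sufficiently small constant c. ◀

The theorem also excludes small outputs of the kind used for a single matroid in [7]. Suppose that the preprocessing always returns an offset and minors of the two matroids on a common set of ℓ elements that contains F. Take $n=\lfloor2^{ck}\rfloor$. The contracted sets may be assumed independent, so the output is described by $O((\ell+k)k)$ bits. It can be solved with a number of queries polynomial in ℓ. Hence $\ell=2^{\Omega(k)}$.

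### 4.2 Weighted linear matroid intersection

For linear matroids over a common field, weights do not lead to a comparable lower bound. We express the answers as degrees of principal minors of a $k\times k$ matrix and count the possible degree patterns. The count adapts the argument of Rónyai, Babai, and Ganapathy [19] for zero patterns of polynomials.

▶ **Theorem 10.** *Fix a field $\mathbb F$ and integers $k,W\ge1$. Consider two matroids represented over $\mathbb F$, with k uncertain elements and with static weights in $\{0,\dots,W\}$. Let α be the maximum weight of a common independent set of static elements. There is a deterministic encoding with $O(k^2(k+\log W))$ bits that, together with α, determines the maximum weight of a common independent set for every instantiation and all real weights on the uncertain elements. No bound on the running time is claimed.*

**Proof.** Let $U=E\setminus F$. For $Y\subseteq F$, let $\mu(Y)$ be the largest weight $w(I)$ of a set $I\subseteq U$ such that $I\cup Y$ is a common independent set, and let $\mu(Y)=-\infty$ if there is no such set. Put $\delta(Y)=\mu(Y)-\alpha$. Each answer is the maximum of $\alpha+\delta(Y)+w(Y)$ over all sets Y of uncertain elements that are present. So it suffices to bound the number of functions δ that occur, and to store an index into a fixed list of them.

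Let $R=2kW$. Then $\delta(Y)\in\{-\infty\}\cup\{-R,\dots,0\}$. To see the lower bound, let Y be independent in both matroids and let I attain α. In each matroid, Y extends to an independent set containing all but at most k elements of I. Removing at most 2k elements from I thus gives a set compatible with Y in both.

*A matrix for δ.* Let A and B represent the matroids, and let $C=B^TQA$, where Q is a matrix of distinct indeterminates. Write $C[J]$ for the principal submatrix indexed by $J\subseteq E$. Then $\det C[J]\ne0$ exactly if J is independent in both matroids. Indeed, dependent columns make the determinant vanish, and otherwise Q can be specialized so that $C[J]$ is the identity.

Take further indeterminates τ and $t_e$ for $e\in U$. Obtain Z from C by adding $t_e\tau^{-w(e)}$ to the diagonal entry of each $e\in U$. Then

$$\det Z[U\cup Y]=\sum_{I\subseteq U}\det C[I\cup Y]\prod_{e\in U\setminus I}t_e\tau^{-w(e)}.$$

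Different sets I give different monomials in the $t_e$, so this determinant has degree $\mu(Y)-w(U)$ in τ. In particular $Z[U]$ is nonsingular. Let T be its Schur complement in Z, a $k\times k$ matrix indexed by F. Since $\det T[Y]=\det Z[U\cup Y]/\det Z[U]$, we get

$$\deg\det T[Y]=\delta(Y)\qquad\text{for all }Y\subseteq F.$$

Here deg is the degree of a rational function in τ, with $\deg0=-\infty$. For all instances, we may regard T as a matrix over the same field $\mathbb L(\tau)$, where $\mathbb L$ is $\mathbb F$ with countably many indeterminates adjoined.

*Counting.* Let $\delta_1,\dots,\delta_p$ be the distinct functions that occur, with matrices $T_1,\dots,T_p$. Let $\Theta=\{-R-\frac12,-R+\frac12,\dots,-\frac12\}$. For $a\in[p]$, define a polynomial in the entries of a $k\times k$ matrix X by

$$f_a(X)=\prod_{Y\subseteq F}\ \prod_{\theta\in\Theta}\begin{cases}(\det X[Y])^2&\text{if }\delta_a(Y)>\theta,\\ \tau^{2\theta}&\text{otherwise.}\end{cases}$$

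Comparing factor by factor gives

$$\deg f_a(T_b)\le\sum_{Y\subseteq F}\sum_{\theta\in\Theta}2\max\{\delta_b(Y),\theta\}.$$

Equality holds exactly if $\delta_a(Y)$ and $\delta_b(Y)$ lie on the same side of θ for all Y and θ, that is, if $a=b$.

So in each column of the matrix $(f_a(T_b))_{a,b}$, the diagonal entry has strictly the largest degree. The determinant of this matrix is therefore nonzero, and $f_1,\dots,f_p$ are linearly independent over $\mathbb L(\tau)$. Each has degree at most $2^{k+1}(R+1)$ in each of the $k^2$ variables. Hence

$$p\le\bigl(2^{k+1}(R+1)+1\bigr)^{k^2},$$

and $\log p=O(k^2(k+\log W))$. ◀

## 5 Conclusion

Neither Stable Marriage nor Matroid Intersection with independence oracles admits polynomial preprocessing under uncertainty, although in both problems an uncertain item causes only one chain of exchanges. For stable marriage, the change from polynomial to exponential size occurs between one and two master lists.

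Two questions remain. The first is the right exponent for k uncertain men. Our lower bound is $2^{\lfloor k/4\rfloor}$ bits, while the full table has $2^k$ entries. The second is whether Theorem 10 can be made efficient. It shows that counting arguments cannot rule out preprocessing for weighted linear matroid intersection. It leaves open whether an encoding of size polynomial in k and $\log W$ can be computed and decoded in polynomial time.

## References

1. S. Assadi, S. Khanna, Y. Li, and V. Tannen. Dynamic sketching for graph optimization problems with applications to cut-preserving sketches. In *FSTTCS*, 2015.
2. M.-F. Balcan and N. J. A. Harvey. Submodular functions: Learnability, structure, and optimization. *SIAM J. Comput.*, 47(3), 2018.
3. K. Choudhary, A. Kumar, and L. Saggi. Sensitivity oracles for matroid packing, matroid covering, and matching problems with applications. arXiv:2609.01283, 2026.
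4. S. A. Cook, Y. Filmus, and D. T. M. Lê. The complexity of the comparator circuit value problem. *ACM Trans. Comput. Theory*, 6(4), 2014.
5. W. H. Cunningham. Improved bounds for matroid partition and intersection algorithms. *SIAM J. Comput.*, 15(4), 1986.
6. S. Fafianie, E.-M. C. Hols, S. Kratsch, and V. A. Quyen. Preprocessing under uncertainty: Matroid intersection. In *MFCS*, 2016.
7. S. Fafianie, S. Kratsch, and V. A. Quyen. Preprocessing under uncertainty. In *STACS*, 2016.
8. A. Gál and R. Robere. Lower bounds for (non-monotone) comparator circuits. In *ITCS*, 2020.
9. D. Gale and L. S. Shapley. College admissions and the stability of marriage. *Amer. Math. Monthly*, 69(1), 1962.
10. D. Gale and M. Sotomayor. Some remarks on the stable matching problem. *Discrete Appl. Math.*, 11(3), 1985.
11. Y. A. Gonczarowski, N. Nisan, R. Ostrovsky, and W. Rosenbaum. A stable marriage requires communication. *Games Econ. Behav.*, 118, 2019.
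12. C.-C. Huang, N. Kakimura, Y. Kobayashi, and T. Terao. Polynomial kernels with reachability for weighted d-matroid intersection. arXiv:2603.17345, 2026.
13. H. Klauck. A strong direct product theorem for disjointness. In *STOC*, 2010. Theorem numbering as in arXiv:0908.2940.
14. E. W. Mayr and A. Subramanian. The complexity of circuit value and network stability. *J. Comput. Syst. Sci.*, 44(2), 1992.
15. J. Oxley. *Matroid Theory*. Oxford University Press, 2nd edition, 2011.
16. A. Potechin. A note on amortized branching program complexity. In *CCC*, 2017.
17. A. A. Razborov. On submodular complexity measures. In *Boolean Function Complexity*, Cambridge University Press, 1992.
18. R. Robere and J. Zuiddam. Amortized circuit complexity, formal complexity measures, and catalytic algorithms. In *FOCS*, 2021.
19. L. Rónyai, L. Babai, and M. K. Ganapathy. On the number of zero-patterns of a sequence of polynomials. *J. Amer. Math. Soc.*, 14(3), 2001.
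20. A. Subramanian. A new approach to stable matching problems. *SIAM J. Comput.*, 23(4), 1994.
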